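\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\cl}[2]{\langle #1,#2\rangle}

\title{The number of nonzero entries in determinantal representations of bivariate polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few nonzero entries a matrix $xA+yB+C$ can have if its determinant is a given complex bivariate polynomial of degree $n$. For a generic polynomial of degree $n\ge5$ the answer is exactly $\lfloor n(n+7)/6\rfloor$. Matrices of any size are allowed, and the minimum is attained in size $n\times n$. Every polynomial of degree $n$, square-free or not, has an $n\times n$ representation with at most $\lfloor n(n+7)/6\rfloor+7$ nonzero entries. Both results are existence theorems. We also give a finite algorithm that, for every polynomial of degree $n\ge2$, returns an $n\times n$ representation with at most $n(n+7)/6+2n-3$ nonzero entries.
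\end{abstract}

\noindent\textbf{Key words.} bivariate polynomial, determinantal representation, sparse matrix

\noindent\textbf{AMS subject classifications.} 14M12, 14H50, 15A22, 65F50.

\section{Introduction}

A \emph{determinantal representation} of $p\in\CC[x,y]$ is a square matrix $M=xA+yB+C$, with constant complex $A,B,C$, such that $\det M=p$. If $p$ has degree $n$, then $M$ has at least $n$ rows, and it is classical that $n$ rows suffice \cite{Dixon,Beauville}. This settles the size of $M$, but not how many of its entries are needed. We write $\nu(p)$ for the least number of nonzero entries of $M$, taken over all representations of $p$ of all sizes.

The matrices of Buckley and Plestenjak \cite{BP} suggest that we look at this number. They subtract a product of linear factors from $p$ and place these factors, together with pieces of the remainder, in a fixed pattern. For $n=2,3,4,5$ their patterns have $4,6,9,11$ nonzero entries and work for all polynomials. The method stops at $n=6$. Are these counts optimal, and how does the sequence continue?

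Other constructions are motivated by root finding through two-parameter eigenvalue problems \cite{PH} and aim at small size. The $n\times n$ representation of a square-free polynomial in \cite{Ples} uses a full Hessenberg pattern with $(n^2+3n-2)/2$ positions. The uniform representations in \cite{BDDHP} have size $2n-1$. In that size one can reach $n^2/6+O(n)$ nonzero entries by packing three coefficients of $p$ into most of them. It is also known that a generic polynomial of degree $n\le5$ is a sum of two products of linear factors \cite{Shin,Abo}, which gives $2n$ entries. We know of no earlier work that determines $\nu(p)$ for generic $p$ of higher degree. For univariate companion matrices a question of this kind was answered by Ma and Zhan \cite{MZ}.

We show that a generic polynomial of degree $n\ge2$ has $\nu(p)=s(n)$, where
\[
s(n)=\max\Big\{2n,\Big\lfloor\frac{n(n+7)}6\Big\rfloor\Big\},
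\qquad
\begin{array}{c|ccccccccc}
n&2&3&4&5&6&7&8&9&10\\ \hline
s(n)&4&6&8&10&13&16&20&24&28
\end{array}
\]
and that the minimum is attained by an $n\times n$ matrix (Theorem~\ref{thm:generic}). Special polynomials can be only slightly worse: every polynomial of degree $n$ has an $n\times n$ representation with at most $s(n)+7$ nonzero entries (Theorem~\ref{thm:all}). For about $2n$ more entries we get a finite algorithm that needs only linear algebra and roots of univariate polynomials (Theorem~\ref{thm:alg}). It applies to all polynomials of all degrees, without a square-free factorization.

The first two results come from the differential of the determinant at a cyclic bidiagonal matrix. The cofactors of this matrix form a grid, on which linear dependence spreads by the rule of three-neighbour bootstrap percolation; see \cite{DNR} for the extremal theory of this process. To pass from generic to arbitrary polynomials, we perturb a singular cyclic matrix whose entries define lines that meet on the curve. The use of such lines extends the reduction in \cite{BP}, and the perturbation is in the spirit of the nilpotent-Jacobian method \cite{DJOD}.

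Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:cyclic} the tools on cyclic matrices. Generic and irreducible polynomials are treated in Sections~\ref{sec:generic} and~\ref{sec:irred}. The algorithm follows in Section~\ref{sec:alg}, and arbitrary polynomials in Section~\ref{sec:all}.

\section{Shapes and a lower bound}\label{sec:lower}

Let $S_k$ be the space of homogeneous forms of degree $k$ in $x,y,z$. We identify a polynomial $p$ of degree $n$ with its homogenization $f\in S_n$. A property holds for \emph{generic} $p$ if it holds on a nonempty Zariski open subset of $S_n$.

A \emph{shape} is a set of positions in an $n\times n$ matrix. It \emph{represents} $f$ if $f=\det M$ for a matrix $M$ of linear forms that is zero outside these positions. This is not affected by scaling $f$ or by an invertible linear change of variables.

Since $n(n+7)\equiv0$ or $2\pmod 6$, we have $\lfloor n(n+7)/6\rfloor=\lceil(n^2+7n-2)/6\rceil$.

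\begin{lemma}\label{lem:lower}
A generic polynomial $p$ of degree $n\ge2$ satisfies $\nu(p)\ge s(n)$.
\end{lemma}

\begin{proof}
We may assume that $p$ is irreducible. Let $M$ be an $m\times m$ representation with $e=\nu(p)$ nonzero entries, so $m\ge n$. No permutation of rows and columns makes $M$ block triangular. Otherwise one diagonal block would have determinant $cp$ with a constant $c\neq0$, and scaling one of its rows would give a sparser representation. Hence every row has at least two nonzero entries, and $e\ge2m\ge2n$. For the same reason the bipartite graph on rows and columns, whose edges are the nonzero entries, is connected.

Choose a spanning tree of this graph. By scaling rows and columns we can make one coefficient equal to $1$ in each of its $2m-1$ entries. Thus $p=c\det M'$, where $M'$ depends on $3e-2m+1$ parameters. For a given $e$ there are finitely many choices of $m$, of the positions and of the normalized coefficients. Therefore a generic $p$ requires
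\[
\binom{n+2}2\le 3e-2m+2\le3e-2n+2,
\]
that is, $e\ge(n^2+7n-2)/6$.
\end{proof}

\section{Cyclic matrices}\label{sec:cyclic}

Indices in this section are taken modulo $n$. For linear forms $a_1,\dots,a_n$ and $b_1,\dots,b_n$ let
\[
M_0=\begin{bmatrix}
a_1&&&-b_n\\ -b_1&a_2\\ &\ddots&\ddots\\ &&-b_{n-1}&a_n
\end{bmatrix},
\qquad \det M_0=a_1\cdots a_n-b_1\cdots b_n .
\]
For $0\le h\le n-1$ the cofactor of the position $(i,i+h)$ is
\[
G_{i,h}=b_i\cdots b_{i+h-1}\;a_{i+h+1}\cdots a_{i+n-1}.
\]
Put $w=\lfloor(n-1)/2\rfloor$. We use two choices of the forms:
\begin{itemize}
\item[(I)] all $2n$ forms are generic;
\item[(II)] $n\ge3$, any three of the $a_i$ are linearly independent, and $b_i=a_{i-w}$.
\end{itemize}
In case (II) we have $\det M_0=0$. In both cases $P_{kl}$ is the intersection point of the lines $a_k=0$ and $a_l=0$.

For $0\le h\le w$ we call the position $(i,i+h)$ the \emph{cell} $\cl ih$, in \emph{row} $i$ and of \emph{level} $h$. Its \emph{lower neighbours} are $\cl i{h-1}$ and $\cl{i+1}{h-1}$, and its \emph{upper neighbours} are $\cl i{h+1}$ and $\cl{i-1}{h+1}$, whenever these are cells. With $j=i+h$ we have
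\begin{equation}\label{eq:rel}
\begin{aligned}
a_jG_{i,h}&=b_{j-1}G_{i,h-1},&\qquad a_iG_{i,h}&=b_iG_{i+1,h-1},\\
b_jG_{i,h}&=a_{j+1}G_{i,h+1},& b_{i-1}G_{i,h}&=a_{i-1}G_{i-1,h+1}.
\end{aligned}
\end{equation}

Let $E$ be a set of cells of positive level. Let $\Sigma(E)$ be the shape that consists of $E$ and the $2n$ nonzero positions of $M_0$. The differential at $M_0$ of the determinant, restricted to matrices of this shape, has the image $T(E)+T_b$, where
\[
T_a=\sum_iS_1\prod_{r\ne i}a_r,\qquad T_b=\sum_iS_1\prod_{r\ne i}b_r,\qquad T(E)=T_a+\sum_{c\in E}S_1G_c .
\]
A cell $c$ is \emph{filled} if $S_1G_c\subseteq T(E)$. The cells in $E$ and the cells of level $0$ are filled. A level is filled if all its cells are.

\begin{lemma}\label{lem:three}
In both cases (I) and (II) the following hold.
\begin{itemize}
\item[(a)] A cell with three filled neighbours is filled.
\item[(b)] Suppose that $\cl ih$, $\cl i{h+3}$, $\cl{i+1}h$, $\cl{i+1}{h+1}$ and at least one of $\cl{i-1}{h+2}$, $\cl{i-1}{h+3}$ are filled. Then $\cl i{h+1}$ and $\cl i{h+2}$ are filled.
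\end{itemize}
\end{lemma}

\begin{proof}
(a) A cell $\cl ih$ with three neighbours has $1\le h\le w-1$. By \eqref{eq:rel} it suffices that any three of $a_i,a_{i+h},b_{i-1},b_{i+h}$ span $S_1$. This is clear in case (I). In case (II) these are the forms $a_r$ with the indices $i-1-w<i+h-w<i<i+h$, which are distinct modulo $n$ because $h+w+1<n$.

(b) The two cells are neighbours. Each has two filled neighbours, and one of them has a third. Apply (a) twice.
\end{proof}

In particular, a filled cell whose level is two above a filled level has both its lower neighbours filled. In the same way, a filled cell two below a filled level has both its upper neighbours filled.

A set $Y$ of cells is \emph{closed} if it contains level $0$ and the lower neighbours of all its members. We say that $E$ \emph{spans} $Y$ if $E\subseteq Y$ and all cells of $Y$ are filled. A cell $\cl ih$ of positive level is determined by the pair $\{i,i+h\}$, since $h<n/2$. Let $Z(Y)$ be the graph on the $n$ indices whose edges are the pairs that do not come from cells of $Y$. We identify a graph with its set of edges.

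\begin{lemma}\label{lem:image}
In both cases (I) and (II), if $E$ spans a closed set $Y$, then
\[
T(E)=\{F\in S_n:\ F(P_{kl})=0\text{ for all }\{k,l\}\in Z(Y)\}.
\]
\end{lemma}

\begin{proof}
The forms in $S_1S_1\prod_{r\ne k,l}a_r$ show that elements of $S_n$ take arbitrary values at the $\binom n2$ points $P_{kl}$. The forms that vanish at all these points thus form a space of dimension $2n+1$, which contains $T_a$. A relation $\sum_i\ell_i\prod_{r\ne i}a_r=0$ with $\ell_i\in S_1$ forces $\ell_i=\gamma_ia_i$ with $\sum\gamma_i=0$. So $\dim T_a=3n-(n-1)=2n+1$, and the two spaces coincide.

We have $T(E)=\sum_{c\in Y}S_1G_c$. The form $G_{i,h}$ vanishes at $P_{kl}$ unless $k,l\in\{i,\dots,i+h\}$, and then $\{k,l\}$ comes from a cell reached from $\cl ih$ through lower neighbours. Hence $T(E)$ vanishes at the points of $Z(Y)$. For $h\ge1$ we also have $G_{i,h}(P_{i,i+h})\ne0$. In case (II) this holds because $b_i,\dots,b_{i+h-1}$ are among $a_{i-w},\dots,a_{i-1}$ and $2w<n$. So evaluation at the points that come from $Y$ is triangular with respect to the level, and $T(E)$ takes arbitrary values at these points. Since $T(E)\supseteq T_a$, the claim follows.
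\end{proof}

\section{Generic polynomials}\label{sec:generic}

Throughout this section we are in case (I). An entry has three coefficients, so a shape of size $s(n)$ needs every cell of $E$ to account for three cells of $Y$. The next lemma achieves this for whole levels.

\begin{lemma}\label{lem:ring}
If $d+3\le w$ and the levels $d$ and $d+3$ are filled, then so are the levels $d+1$ and $d+2$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a linear functional on $S_n$ that vanishes on $T(E)$. Write $[\cdot,\cdot,\cdot]$ for the determinant of three linear forms, and put $j=i+d+1$. By \eqref{eq:rel}, the functional $\ell\mapsto\varphi(\ell G_{i,d+1})$ vanishes on $a_i$ and $a_j$, and $\ell\mapsto\varphi(\ell G_{i,d+2})$ vanishes on $b_{i-1}$ and $b_{j+1}$. So there are scalars $u_i,v_i$ with
\[
\varphi(\ell G_{i,d+1})=u_i[a_i,a_j,\ell],\qquad \varphi(\ell G_{i,d+2})=v_i[b_{i-1},b_{j+1},\ell].
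\]
The relations \eqref{eq:rel} between the two levels give
\[
u_i[a_i,a_j,b_j]=v_i[b_{i-1},b_{j+1},a_{j+1}],\qquad
v_i[b_{i-1},b_{j+1},a_i]=u_{i+1}[a_{i+1},a_{j+1},b_i].
\]
All these brackets are nonzero. If one of the $u_i,v_i$ is nonzero, then all are, and multiplying the equations yields
\[
\prod_i[a_i,a_j,b_j][b_{i-1},b_{j+1},a_i]=\prod_i[a_i,a_j,b_{i-1}][b_{i-1},b_{j+1},a_{j+1}].
\]
The brackets are irreducible polynomials in the coefficients of the forms, and $[a_0,a_{d+1},b_{d+1}]$ occurs only on the left. So the equation fails for generic forms, and all $u_i,v_i$ are zero.
\end{proof}

The cells that remain outside $Y$ are handled by $T_b$.

\begin{lemma}\label{lem:interp}
Let $Z$ be a graph on the $n$ indices with at most $2n+1$ edges. Then the forms in $T_b$ take arbitrary values at the points $P_{kl}$, $\{k,l\}\in Z$.
\end{lemma}

\begin{proof}
The assertion is an open condition on $(a,b)$. So it suffices to verify it for generic $a$ and one choice of $b$.

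If $Z$ has $2n+1$ edges, set one aside. Giving $\{k,l\}$ the colour $k+l \bmod n$ splits the other edges into $n$ matchings. If two of them differ in size by at least two, their union has a path component with more edges from the larger one, and we swap the colours on this path. After finitely many swaps the sizes differ by at most one, so each matching has at most two edges.

For generic $a$, the line through the points of two disjoint edges contains no other $P_{kl}$. Hence we can choose $b_i$ to vanish at the points of the $i$th matching and at no other point of $Z$. Then $S_1\prod_{r\ne i}b_r$ takes arbitrary values on the $i$th matching and vanishes on the other matchings. The form $\prod_rb_r\in T_b$ vanishes on all matchings, but not at the point that was set aside.
\end{proof}

\begin{theorem}\label{thm:generic}
For every $n\ge2$ there is an $n\times n$ shape with $s(n)$ positions that represents the generic polynomial of degree $n$. Consequently $\nu(p)=s(n)$ for generic $p$.
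\end{theorem}

\begin{proof}
We construct a set $E$ of $s(n)-2n$ cells that spans a closed set $Y$ with $|Z(Y)|\le2n+1$. By Lemmas~\ref{lem:image} and~\ref{lem:interp} we then have $T(E)+T_b=S_n$. So the determinant on matrices of shape $\Sigma(E)$ has a surjective differential at $M_0$, and its image contains a nonempty Zariski open set. Lemma~\ref{lem:lower} gives the last assertion.

For $n\le5$ take $E=\emptyset$, since $\binom n2\le2n+1$. For $n\ge6$ write $n=6t+5+r$ with $0\le r\le5$, and put $d=3t$. Then $w=d+2+\lfloor r/2\rfloor$. Put the levels $3,6,\dots,d$ into $E$. By Lemma~\ref{lem:ring}, these $tn$ cells fill the $3tn$ cells of levels $1,\dots,d$. It remains to place
\[
k=s(n)-2n-tn=\lceil(rn-2)/6\rceil
\]
cells. We use the two blocks below. Their bottom line lies on level $d+1$, and the cells marked $\bullet$ are put into $E$.
\[
\begin{array}{ccc}&\bullet&\\ \circ&&\circ\end{array}
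\qquad\qquad
\begin{array}{ccccccccccc}
&&&\bullet&&\bullet&&\bullet\\
&&\circ&&\circ&&\circ&&\circ\\
&\bullet&&\circ&&\bullet&&\circ&&\bullet\\
\circ&&\circ&&\circ&&\circ&&\circ&&\circ
\end{array}
\]
The small block has width $2$, and one chosen cell fills its three cells. The large block has width $6$ and requires $d+4\le w$. Counting levels from $d$, its chosen cells are $\cl02,\cl22,\cl42,\cl04,\cl14,\cl24$, up to a shift of rows. Lemma~\ref{lem:three}(a) fills first the bottom line and then $\cl13,\cl23,\cl12,\cl32,\cl03,\cl33$. So six chosen cells fill all $18$ cells. We can place blocks side by side as long as their total width is at most $n$.

For $r\le3$ we use $k$ small blocks. Here $k=0,\ t+1,\ 2t+2,\ 3t+4$ for $r=0,1,2,3$, so $2k\le n$. For $r=4,5$ we write $k=6u+v$ with $0\le v\le5$, and use $u$ large and $v$ small blocks. Their total width is $k+v$, so we need $v\le n-k$.
\begin{itemize}
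\item If $r=4$, then $k=4t+6$ and $n-k=2t+3$. This is at least $5$ for $t\ge1$, and $v=0$ for $t=0$.
\item If $r=5$, then $k=5t+8$ and $n-k=t+2$. This is at least $5$ for $t\ge3$, and $v=2,1,0$ for $t=0,1,2$.
\end{itemize}
The levels $0,\dots,d$ and the blocks form a closed set $Y$ with $3|E|$ cells of positive level. Since $3s(n)\ge(n^2+7n-2)/2$, we get $|Z(Y)|=\binom n2-3(s(n)-2n)\le2n+1$.
\end{proof}

\section{Irreducible polynomials}\label{sec:irred}

We now use case (II). Here $T_b=T_a$, so the differential misses the values at the points of $Z(Y)$. We compensate by placing these points on the curve.

Call a graph \emph{admissible} if its vertices can be ordered so that each has at most two earlier neighbours and the last one has at most one. A graph is admissible if it has a vertex of degree at most one and no subgraph of minimum degree at least three. Deleting edges preserves admissibility.

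We need the following fact \cite[Chapter III, \S1]{ACGH}: for an irreducible complex plane curve of degree $n\ge2$, possibly singular, the monodromy group of the general line section is the full symmetric group on $n$ points.

\begin{lemma}\label{lem:inscribe}
Let $f\in S_n$ be irreducible, $n\ge3$, and let $Z$ be an admissible graph on $n$ vertices. After a linear change of variables and a scaling, $f(x,0,z)=\prod_{j=1}^n(x-\xi_jz)$ with distinct roots $\xi_j$, and the following holds. There are points $Q_k=(u_k,v_k)\in\CC^2$, no three collinear, and a root $\xi_e$ for each edge $e=\{k,l\}\in Z$, such that the linear forms
\[
\lambda_e=\xi_e(u_k-u_l)+(v_k-v_l),\qquad e\in Z,
\]
on $\CC^{2n}$ are linearly independent and vanish at $(Q_1,\dots,Q_n)$.
\end{lemma}

\begin{proof}
Let $\alpha,\beta\in\CC$ be algebraically independent over the field generated by the coefficients of $f$, and let $\KK$ be the field generated by these coefficients, $\alpha$ and $\beta$. The polynomial $f(x,\alpha x+\beta,1)$ has degree $n$ and distinct roots $\xi_1,\dots,\xi_n$. Its Galois group over $\KK$ contains the monodromy group, so it is the symmetric group. With $\KK_k=\KK(\xi_1,\dots,\xi_k)$ we thus have $\xi_k\notin\KK_{k-1}$ for $k\le n-1$. We substitute $y+\alpha x+\beta z$ for $y$ and scale $f$.

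Number the vertices in an admissible order. A \emph{$\xi$-line} is a line $\xi u+v=\text{const}$. We construct $Q_k\in\KK_k^2$ by induction, starting with $Q_1=(0,0)$. For $k\ge2$, let $r$ be an earlier neighbour of $k$, or any earlier vertex if there is no such neighbour. Among the $\xi_j$-lines through $Q_r$ with $j\le k-1$, there is one, $\Lambda$, that misses the other $k-2$ earlier points. A line through two earlier points differs from $\Lambda$, and both are defined over $\KK_{k-1}$. So it meets $\Lambda$ in at most one point, which lies in $\KK_{k-1}^2$.

If $k$ has no second earlier neighbour, take $Q_k\in\Lambda\cap\KK_{k-1}^2$ different from $Q_r$ and from these finitely many points. If $k$ has a second earlier neighbour $r'$, then $k\le n-1$. In this case let $Q_k$ be the intersection of $\Lambda$ with the $\xi_k$-line through $Q_{r'}$. We have $Q_k\ne Q_{r'}$, so $Q_k\in\KK_{k-1}^2$ would imply $\xi_k\in\KK_{k-1}$. Hence $Q_k\notin\KK_{k-1}^2$, and $Q_k$ is again on no line through two earlier points.

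Each edge now lies on a $\xi_e$-line. Two edges from the same vertex to earlier vertices have different roots. So the forms $\lambda_e$ are independent, by block triangularity.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $n\ge3$. Suppose that, for all forms as in case (II), $E$ spans a closed set $Y$ for which $Z=Z(Y)$ is admissible. Then $\Sigma(E)$ represents every irreducible $f\in S_n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:inscribe} and put $f_0=f(x,0,z)$. Choose a subspace $U\subseteq\CC^{2n}$ on which the $\lambda_e$ are coordinates. For $\tau\in U$, let $(u_k,v_k)$ be the points $Q_k$ displaced by $\tau$, and put $a_k=y-u_kx-v_kz$. For small $\tau$ any three of these forms are independent. Let $M_0(\tau)$ be the corresponding matrix in case (II). Up to a nonzero factor,
\[
f_0(P_{kl})=\prod_{j=1}^n\big(\xi_j(u_k-u_l)+(v_k-v_l)\big).
\]
For an edge $e=\{k,l\}\in Z$, the only factor that vanishes at $\tau=0$ is $\lambda_e$. Hence, for small $\tau$, the form $f_0$ vanishes at all points of $Z$ if and only if $\tau=0$.

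For a matrix $N$ of linear forms of shape $\Sigma(E)$ put
\[
\Phi(\tau,N,\varepsilon)=\varepsilon^{-1}\det\big(M_0(\tau)+\varepsilon N\big).
\]
This is a polynomial map, because $\det M_0(\tau)=0$. For small $\tau$, Lemma~\ref{lem:image} and $T_b=T_a$ show that the image of the linear map $\Phi(\tau,\cdot,0)$ is the space of forms that vanish at the points of $Z$. It has codimension $|Z|=\dim U$. Choose a space $W$ of matrices $N$ that $\Phi(0,\cdot,0)$ maps isomorphically onto its image.

Then $\Phi(\tau,N,0)=f_0$, with $(\tau,N)\in U\times W$, is a system with as many equations as unknowns. It has a solution $(0,N_0)$. This solution is isolated, because a solution with small $\tau$ must have $\tau=0$, and then $N=N_0$. By Rouch\'e's theorem in several variables, an isolated solution of a square holomorphic system survives small perturbations. So $\Phi(\tau,N,\varepsilon)=f(x,\delta y,z)$ has a solution for small nonzero $\varepsilon$ and $\delta$. Thus $\Sigma(E)$ represents $\varepsilon f(x,\delta y,z)$, and therefore $f$.
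\end{proof}

\begin{example}\label{ex:sextic}
Let $n=6$ and $E=\{\cl12,\cl32,\cl52\}$. This set spans the union of $E$ and the levels $0$ and $1$. The graph $Z$ is the triangle on $2,4,6$ with the pendant edges $\{1,4\},\{2,5\},\{3,6\}$, so it is admissible. Hence every irreducible sextic has a representation of the shape
\[
\begin{bmatrix}
*&0&*&0&0&*\\ *&*&0&0&0&0\\ 0&*&*&0&*&0\\ 0&0&*&*&0&0\\ *&0&0&*&*&0\\ 0&0&0&0&*&*
\end{bmatrix}
\]
with $15$ positions. By the proof of Theorem~\ref{thm:generic}, the positions $(3,5)$ and $(5,1)$ can be omitted for a generic sextic.
\end{example}

For larger $n$ we cannot appeal to Lemma~\ref{lem:ring}, because the lines are no longer generic. The next lemma uses only Lemma~\ref{lem:three}.

\begin{lemma}\label{lem:band}
Let $n\ge7$. Put $H=(n-5)/2$ for odd $n$ and $H=(n-8)/2$ for even $n$. There is a set of at most $nH/3+5$ cells that, for all forms as in case (II), spans a closed set containing the levels $0,\dots,H$.
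\end{lemma}

\begin{proof}
Note that $H+2\le w$. We combine four steps, each of which leaves us with a set that spans a closed set.

\emph{(a) The levels up to $3t$ can be filled with $nt+1$ cells.} Choose the levels $1,4,\dots,3t+1$ in row $1$, the levels $2,5,\dots,3t-1$ in row $2$, and the levels $3,6,\dots,3t$ in the rows $3,\dots,n$. Suppose that all levels up to $h$ are filled, where $h<3t$ is a multiple of $3$. Lemma~\ref{lem:three}(b), applied for $i=n,n-1,\dots,3$, fills these rows up to level $h+3$. It starts from the chosen cell $\cl1{h+1}$ and ends with $\cl2{h+2}$. The cell $\cl2{h+1}$ is filled as a lower neighbour of $\cl2{h+2}$. Lemma~\ref{lem:three}(b) with $h+1$ in place of $h$ then fills $\cl1{h+2}$ and $\cl1{h+3}$. Finally $\cl2{h+3}$ has the filled neighbours $\cl2{h+2}$, $\cl3{h+2}$ and $\cl1{h+4}$.

In the other steps all levels up to some $d$ are already filled, and we count levels from $d$.

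\emph{(b) One more level costs $\lceil n/2\rceil$ cells.} Choose $\cl i2$ for even $i$ with $0\le i<n$.

\emph{(c) Two more levels cost $n$ cells.} Choose all of level $2$.

\emph{(d) Five more levels cost $\lceil5n/3\rceil+1$ cells.} Put $q=\lfloor n/3\rfloor$. Choose all of level $5$, the cells $\cl{3k}2$ and $\cl{3k+1}3$ for $0\le k<q$, the cells $\cl i2$ for $3q\le i<n$, and $\cl03$. Recall that a filled cell of level $2$ has filled lower neighbours, and that a filled cell of level $3$ has filled upper neighbours. If $k<q$ and $\cl{3k}3$ is filled, we obtain successively
\[
\begin{array}{lcl}
\cl{3k+1}2&\text{from}&\cl{3k+1}1,\ \cl{3k}3,\ \cl{3k+1}3,\\
\cl{3k+2}2&\text{from}&\cl{3k+2}1,\ \cl{3k+3}1,\ \cl{3k+1}3,\\
\cl{3k+2}3&\text{from}&\cl{3k+2}2,\ \cl{3k+3}2,\ \cl{3k+1}4,\\
\cl{3k+3}3&\text{from}&\cl{3k+3}2,\ \cl{3k+2}4,\ \cl{3k+3}4,
\end{array}
\]
where the last line is needed only if $k+1<q$. This fills level $2$, and hence level $1$. Now each filled $\cl i3$ fills $\cl i4$ and then $\cl{i+1}3$. So the levels $3$ and $4$ are filled as well.

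If $H\notin\{1,2,4,7\}$, then $H=3t+5j$ with $t\ge0$ and $0\le j\le2$. Step (a) and $j$ steps (d) use at most $nH/3+1+10/3$ cells. If $H\in\{1,4,7\}$, then $n\le22$, and (a) followed by (b) exceeds $nH/3$ by $1+\lceil n/2\rceil-n/3\le5$. If $H=2$, then $n\le12$, and (c) exceeds $nH/3$ by $n/3\le4$.
\end{proof}

\begin{theorem}\label{thm:irred}
For every $n\ge6$ there is an $n\times n$ shape with at most $n(n+7)/6+7$ positions that represents every irreducible polynomial of degree $n$.
\end{theorem}

\begin{proof}
By Example~\ref{ex:sextic} we may assume that $n\ge7$. We enlarge the set from Lemma~\ref{lem:band} so that Lemma~\ref{lem:perturb} applies. The vertices are $1,\dots,n$.

We use the following observation. Suppose that the vertices of a graph are split into two sets, and that each edge joins a vertex $k$ of the first set to a vertex $l$ of the second with $c\le l-k\le c+3$, for a fixed $c$. Then the graph has no subgraph of minimum degree at least three. Indeed, in such a subgraph let $k$ be the least vertex of the first set and $l$ its least neighbour. Then $l\le k+c+1$, so the only possible neighbours of $l$ are $k$ and $k+1$.

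Let $n=2m+1$, so that $H=m-2$ and $w=m$. Add the cells $\cl1m$ and $\cl{m+1}m$. They fill their lower neighbours. Now no edge of $Z$ lies inside $\{1,\dots,m+1\}$ or inside $\{m+1,\dots,n\}$, and every edge $\{k,l\}$ with $k<l$ has $m-1\le l-k\le m+2$. So the vertex $m+1$ is isolated, and $Z$ is admissible by the observation. The number of positions is at most
\[
2n+\frac{n(n-5)}6+5+2=\frac{n(n+7)}6+7.
\]

Let $n=2m$, so that $H=m-4$ and $w=m-1$. Add the $m+2$ cells
\[
\cl1{m-2},\qquad \cl i{m-1}\ \ (2\le i\le m+1),\qquad \cl{m+2}{m-2}.
\]
The first and the last fill their lower neighbours. Then Lemma~\ref{lem:three}(b), applied with $h=H$ for $i=m+1,m,\dots,2$, fills these rows completely. Thus all cells $\cl ih$ with $1\le i\le i+h\le n$ are filled, except possibly $\cl1{m-1}$, and the spanned set is again closed. Apart from $\{1,m\}$, every edge $\{k,l\}$ of $Z$ with $k<l$ has $m\le l-k\le m+3$, and hence $k\le m<l$. The vertex $m+1$ has degree one. The vertex $m$ has degree at most two, and the observation applies once it is deleted. So $Z$ is admissible, and the number of positions is at most
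\[
2n+\frac{n(n-8)}6+5+\frac n2+2=\frac{n(n+7)}6+7.\qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:alg}

The proofs above do not give a finite procedure. The following algorithm does, at the price of a larger linear term. Its Step (2) is a Hecke transformation. Hausel and Hitchin \cite[\S4.2]{HH} use such transformations in the same way for Higgs bundles, starting from companion matrices.

After a linear change of variables and a scaling, we may assume that
\[
p=x^n+c_1(y)x^{n-1}+\dots+c_n(y),\qquad\deg c_r\le r .
\]
Fix distinct numbers $\eta_1,\dots,\eta_{n-1}$. Among the positions $(k,l)$ with $2\le k<l\le n-1$, choose a least frequent residue of $k+l$ modulo $3$. Let $\Omega$ consist of those of these positions that have one of the other two residues.

\medskip\noindent\rule{\textwidth}{0.8pt}

\noindent\textbf{Algorithm 1.} The input is a polynomial $p$ as above, with $n\ge2$. The output is an $n\times n$ upper Hessenberg representation of $p$ that is zero on $\Omega$.
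\begin{enumerate}
\item[(1)] Let $R(y)$ be the companion matrix with ones on the subdiagonal and last column $-(c_n,\dots,c_1)^T$.
\item[(2)] For $k=1,\dots,n-1$:
\begin{enumerate}
\item[a)] Compute a monic factor $g$ of degree $k$ of $p(x,\eta_k)$.
\item[b)] Find the $k\times(n-k)$ matrix $X$ such that the columns of $\left[\begin{smallmatrix}X\\ I\end{smallmatrix}\right]$ span the range of $g(R(\eta_k))$. Replace $R$ by $V^{-1}RV$, where $V=\left[\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right]$.
\item[c)] Divide the upper right $k\times(n-k)$ block of $R$ by $y-\eta_k$, and multiply the entry $(k+1,k)$ by $y-\eta_k$.
\end{enumerate}
\item[(3)] Let $M$ be the homogenization of $xI-R(y)$.
\item[(4)] For $r=1,\dots,n-1$ and all $i<j$ with $j-i=r$, add $\lambda_{ij}$ times row $j$ to row $i$ and $\mu_{ij}$ times column $i$ to column $j$. Choose these scalars so as to annihilate, for $(k,l)\in\Omega$, the coefficients of $y$ and $z$ when $l-k=r-1$ and the coefficient of $x$ when $l-k=r$.
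\end{enumerate}
\vspace{-0.8em}\noindent\rule{\textwidth}{0.4pt}

\begin{theorem}\label{thm:alg}
Algorithm~1 can be carried out for every polynomial of degree $n\ge2$. It returns an $n\times n$ representation with at most $n(n+7)/6+2n-3$ nonzero entries.
\end{theorem}

\begin{proof}
We claim that after $k$ rounds of Step (2) the following hold:
\begin{itemize}
\item $R$ is an upper Hessenberg polynomial matrix with $\det(xI-R)=p$;
\item its entry $(l+1,l)$ is $y-\eta_l$ for $l\le k$ and $1$ for $l>k$;
\item its entry $(i,j)$ has degree at most $1+\#\{l:\ l>k,\ i\le l<j\}$.
\end{itemize}
This is true for $k=0$. At the start of round $k$, the matrix $R(\eta_k)$ has no zero on its subdiagonal. Hence $q\mapsto q(R(\eta_k))e_1$ identifies $\CC[x]/(p(x,\eta_k))$ with $\CC^n$, and the polynomials of degree less than $k$ with the span of $e_1,\dots,e_k$. The ideal generated by $g$ is an invariant complement of this span, and it is the range of $g(R(\eta_k))$. So $X$ exists, and after b) the upper right block vanishes at $y=\eta_k$.

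Step b) adds to the entry $(i,j)$ constant multiples of other entries $(i',j')$ with $i'\ge i$ and $j'\le j$. It therefore preserves the Hessenberg form, the subdiagonal and the degree bounds. Step c) is a conjugation by a diagonal matrix, and it lowers the degree exactly in the positions with $i\le k<j$. This proves the claim. For $k=n-1$ all entries have degree at most one, so $M$ is a representation of $p$. Its subdiagonal entries are $-b_l$, where $b_l=y-\eta_lz$.

For Step (4), give the $x$-part of the entry $(k,l)$ the weight $l-k$, and its $(y,z)$-part the weight $l-k+1$. All parts of negative weight are zero. The parts of weight $0$ are $x$ on the diagonal and $-b_l$ on the subdiagonal. The operations with $j-i=r$ do not change the determinant or the parts of weight less than $r$. In weight $r$ they add
\[
-\lambda_{k,l+1}b_l-\mu_{k-1,l}b_{k-1}\quad\text{if }l-k=r-1,\qquad
(\lambda_{kl}+\mu_{kl})x\quad\text{if }l-k=r
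\]
to the entry $(k,l)\in\Omega$. Since $b_l$ and $b_{k-1}$ are independent, we can annihilate the $(y,z)$-parts. This fixes $\lambda_{kl}$ only if $(k,l-1)\in\Omega$, and $\mu_{kl}$ only if $(k+1,l)\in\Omega$. The positions $(k,l-1)$, $(k,l)$ and $(k+1,l)$ have three different residues, so they are not all in $\Omega$. Hence for $(k,l)\in\Omega$ one of $\lambda_{kl},\mu_{kl}$ is still free to annihilate the $x$-part.

Finally $|\Omega|\ge\frac23\binom{n-2}2$, so the number of nonzero entries is at most
\[
\frac{n^2+3n-2}2-\frac{(n-2)(n-3)}3=\frac{n(n+7)}6+2n-3.\qedhere
\]
\end{proof}

\section{Arbitrary polynomials}\label{sec:all}

\begin{theorem}\label{thm:all}
Every polynomial $p\in\CC[x,y]$ of degree $n\ge1$ has an $n\times n$ determinantal representation with at most $\lfloor n(n+7)/6\rfloor+7$ nonzero entries.
\end{theorem}

\begin{proof}
Put $\sigma(n)=n(n+7)/6$. The case $n=1$ is trivial, and for $2\le n\le5$ Theorem~\ref{thm:alg} suffices. Let $n\ge6$ and use induction on $n$. If $p$ is irreducible, apply Theorem~\ref{thm:irred}.

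Otherwise write $p=p_1p_2$ with $1\le k=\deg p_1\le n-k$. Since $2k-3\le k^2/3$, Theorem~\ref{thm:alg} gives a $k\times k$ representation of $p_1$ with at most $\sigma(k)+k^2/3$ nonzero entries. This bound also holds for $k=1$. We apply the induction hypothesis to $p_2$ and form the block diagonal matrix. Its number of nonzero entries is at most
\[
\sigma(k)+\frac{k^2}3+\sigma(n-k)+7\le\sigma(k)+\sigma(n-k)+\frac{k(n-k)}3+7=\sigma(n)+7.\qedhere
\]
\end{proof}

\section{Conclusions}

A generic bivariate polynomial of degree $n\ge2$ needs exactly $s(n)$ nonzero entries, and larger matrices do not help. The largest value of $\nu(p)$ in degree $n$ lies between $s(n)$ and $s(n)+7$. In particular, the patterns of \cite{BP} are optimal for quadratics and cubics. For generic quartics and quintics they have one entry more than necessary.

We did not optimize the constant $7$, and we do not know whether any polynomial of degree $n$ needs more than $s(n)$ entries. The shape in Theorem~\ref{thm:irred} serves all irreducible polynomials, while the shape in Theorem~\ref{thm:all} depends on the factorization. The best single shape for all polynomials that we can offer is that of Algorithm~1. This algorithm is proved correct in exact arithmetic; we have not studied its numerical stability.

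\begin{thebibliography}{99}
\bibitem{Abo} H.~Abo, \emph{Varieties of completely decomposable forms and their secants}, J. Algebra 403 (2014), 135--153.
\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A.~Griffiths, and J.~Harris, \emph{Geometry of Algebraic Curves, Vol.~I}, Springer, 1985.
\bibitem{Beauville} A.~Beauville, \emph{Determinantal hypersurfaces}, Michigan Math. J. 48 (2000), 39--64.
\bibitem{BDDHP} A.~Boralevi, J.~van Doornmalen, J.~Draisma, M.~E.~Hochstenbach, and B.~Plestenjak, \emph{Uniform determinantal representations}, SIAM J. Appl. Algebra Geom. 1 (2017), 415--441.
\bibitem{BP} A.~Buckley and B.~Plestenjak, \emph{Simple determinantal representations of up to quintic bivariate polynomials}, arXiv:1609.00498, 2016.
\bibitem{Dixon} A.~C.~Dixon, \emph{Note on the reduction of a ternary quantic to a symmetrical determinant}, Proc. Cambridge Philos. Soc. 11 (1902), 350--351.
\bibitem{DJOD} J.~H.~Drew, C.~R.~Johnson, D.~D.~Olesky, and P.~van den Driessche, \emph{Spectrally arbitrary patterns}, Linear Algebra Appl. 308 (2000), 121--137.
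\bibitem{DNR} P.~J.~Dukes, J.~A.~Noel, and A.~E.~Romer, \emph{Extremal bounds for three-neighbour bootstrap percolation in dimensions two and three}, SIAM J. Discrete Math. 37 (2023).
\bibitem{HH} T.~Hausel and N.~Hitchin, \emph{Very stable Higgs bundles, equivariant multiplicity and mirror symmetry}, Invent. Math. 228 (2022), 893--989.
\bibitem{MZ} C.~Ma and X.~Zhan, \emph{Extremal sparsity of the companion matrix of a polynomial}, Linear Algebra Appl. 438 (2013), 621--625.
\bibitem{Ples} B.~Plestenjak, \emph{Minimal determinantal representations of bivariate polynomials}, Linear Algebra Appl. 532 (2017), 550--569.
\bibitem{PH} B.~Plestenjak and M.~E.~Hochstenbach, \emph{Roots of bivariate polynomial systems via determinantal representations}, SIAM J. Sci. Comput. 38 (2016), A765--A788.
\bibitem{Shin} Y.~S.~Shin, \emph{Secants to the variety of completely reducible forms and the Hilbert function of the union of star-configurations}, J. Algebra Appl. 11 (2012).
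\end{thebibliography}

\end{document}
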